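\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathbb F}

\begin{document}
\title{A Short Proof of the Optimal Conversion Bandwidth for Stable MDS
Convertible Codes in the Split Regime with $r^F<k^F<r^I$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A convertible code lets a storage system change the parameters of its erasure
code without reading all of the stored data. In the split regime, a codeword of
an $[n^I,k^I]$ MDS array code with redundancy $r^I$ becomes several codewords of
an $[n^F,k^F]$ MDS array code with redundancy $r^F$. For $r^F<k^F<r^I$, Wang and
Hu determined the minimum bandwidth of a stable linear conversion, with the
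subpacketization chosen suitably. Their proof combines rank inequalities, a
linear program, and three separate constructions.

We give a shorter proof of both halves of this result. The lower bound comes
from one pigeonhole argument, and it holds for all stable conversions of MDS
array codes, linear or not. It is attained by a single piggybacked Reed--Solomon
construction whenever the optimal reads per node are integers. The construction
works over every field of size $q\ge n^I$, subject to $k^F\mid q-1$ in the last
of the three cases of the bound.
\end{abstract}

\section{Introduction}

A distributed storage system protects its data by spreading the $n$ symbols of
an $[n,k]$ erasure code over $n$ nodes. The best choice of $n$ and $k$ depends on
how often nodes fail, and this changes as devices age~\cite{KRG19}. Maturana and
Rashmi~\cite{MR22} introduced \emph{convertible codes} so that stored data can be
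moved from an initial $[n^I,k^I]$ code to a final $[n^F,k^F]$ code more cheaply
than by re-encoding. We consider the case in which both codes are MDS, and write
$r^I=n^I-k^I$ and $r^F=n^F-k^F$.

The cost studied here is the \emph{bandwidth}, the amount of data that the
conversion transfers. Its minimum in the \emph{merge regime}, where several
codewords are combined into one, was found in~\cite{MR23}. In the \emph{split
regime}, one codeword is divided into $\lambda\ge2$ codewords, so that
$k^I=\lambda k^F$. Work on this regime has concentrated on \emph{stable}
conversions, which leave as many symbols in place as possible. Maturana and
Rashmi~\cite{MRsplit} gave an information-flow bound and piggybacking
constructions. Wang and Hu~\cite{WH25}, using ranks, and Singhvi, Chopra and
Rashmi~\cite{SCR25}, using entropy, obtained bounds that are tight when
$r^F\ge k^F$ or $r^I\le k^F$.

The remaining range $r^F<k^F<r^I$ was settled for linear conversions by Wang and
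Hu~\cite{WH26}. They express conversion as an inclusion of column spaces, project
this inclusion to obtain rank inequalities, and solve the resulting linear
program. The answer has three cases, and they match each with its own
construction. The first two use changes of basis between large Cauchy matrices
and the final parity matrix. The third uses an auxiliary two-layer MDS array
code.

This paper reproves their result from the definitions. The only outside theorem
we use is Linnik's, which, as in~\cite{WH26}, serves only to estimate a field
size. Our contributions are the following.
\begin{itemize}
\item \textbf{The lower bound by counting.}
We freeze all nodes outside a suitable set and count the codewords that the
conversion must still tell apart. Averaging over the set gives the inequalities
of~\cite{WH26}, and at most two of them are needed in each case. The resulting
Theorem~\ref{thm:lower} covers all stable conversions. The codes may be
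nonlinear, and nodes may compute before they transmit.
\item \textbf{One construction for the three cases.}
Both of our codes are stacks of scalar Reed--Solomon codes with piggybacks, so
they are MDS for the same elementary reason. Conversion then comes down to a
dimension count. Theorem~\ref{thm:upper} applies whenever the optimal reads per
node are integers, which holds for some subpacketization $\ell\le k^Fn^I$.
\item \textbf{Smaller fields.}
The construction needs $q\ge n^I$ and, in the third case, $k^F\mid q-1$. Hence
$q=O(n^I)$ suffices in the first two cases and $q=O((n^I)^L)$ in the third, with
$L$ an absolute constant. The bounds in~\cite{WH26} are $O(n^I\ell)$ and
$O((n^I\ell)^L)$.
\end{itemize}

Several ingredients come from earlier work. The value of the optimum, the
averaged inequalities and the optimal read amounts are all due to Wang and
Hu~\cite{WH26}. So are the use of \emph{anchor} coordinates and the idea of
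storing missing information in a second layer. Our counting lemma is a cut-set
bound that extends the cut in~\cite[Lemma~1]{MRsplit}. For linear codes it is an
instance of the general inequality of Ge, Gruica, Cai, Tang and
Kruglik~\cite[Theorem~1]{GGCTK}, so our part is the choice of cuts and the direct
count. Piggybacking is due to Rashmi, Shah and Ramchandran~\cite{RSR17}. Our
final code follows the pattern of the final code in~\cite[Section~IV-B]{MRsplit},
which resembles that of Staircase codes~\cite{BER}. Placing evaluation points on
multiplicative cosets is the device of Tamo and Barg~\cite{TB14}, and it is also
used in the third construction of~\cite{WH26}.

Section~\ref{sec:prelim} fixes the model and recalls piggybacking. We prove the
lower bound in Section~\ref{sec:bound} and give the construction in
Section~\ref{sec:construction}. Section~\ref{sec:conclusion} lists what remains
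open.

\section{Preliminaries}\label{sec:prelim}

We write $[a]=\{0,\ldots,a-1\}$ and use the convention $0^0=1$. To lighten the
formulas, put
\[
 k=k^F,\qquad K=k^I=\lambda k,\qquad f=r^F,\qquad r=r^I .
\]
We assume throughout that $\lambda\ge2$ and $1\le f<k<r$.

An $[n,\kappa,\ell]$ \emph{MDS array code} is a subset of $(\F_q^\ell)^n$ whose
projection onto any $\kappa$ of the $n$ positions is a bijection onto
$(\F_q^\ell)^\kappa$. It is \emph{linear} if it is a subspace. Node $v$ stores the
\emph{symbol} $(c_{v,e})_{e\in[\ell]}$, whose entries are \emph{subsymbols}. The
subsymbols with a given index $e$ form \emph{stripe} $e$.

\begin{definition}[Stable MDS convertible code, after~\cite{MR22}]\label{def:code}
A stable $[n^I,K;n^F,k;\ell]$ MDS convertible code consists of an
$[n^I,K,\ell]$ MDS array code, an $[n^F,k,\ell]$ MDS array code, and a procedure
that turns the initial codeword of each message
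$(\mathbf m_0,\ldots,\mathbf m_{\lambda-1})$ into the final codewords of
$\mathbf m_0,\ldots,\mathbf m_{\lambda-1}$ as follows.
\begin{itemize}
\item The initial nodes are divided into $\lambda$ \emph{groups} of $k$
\emph{unchanged} nodes, and $r$ \emph{retired} nodes. Final codeword $t$ consists
of the symbols of group $t$ and $f$ \emph{new} symbols.
\item Each initial node $v$ transmits an element of $\F_q^{\beta_v}$ that depends
only on its own symbol. The new symbols are functions of these transmissions.
\end{itemize}
\end{definition}

This agrees with the usual meaning of stability, namely that the number of
unchanged symbols is largest possible. Indeed, any $k+1\le K$ initial symbols
take all possible values, so no final codeword can keep more than $k$ of them.
The model of~\cite{WH26} is the special case in which the codes are linear, nodes
transmit some of their subsymbols, and the new symbols are computed linearly.

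Let $x$ and $y$ be the sums of $\beta_v$ over the unchanged and the retired nodes,
respectively. The \emph{read bandwidth} is $R=x+y$. The write bandwidth always
equals $\lambda f\ell$, so only $R$ has to be minimized.

Both codes in our construction will come from the next lemma, which is the
piggybacking framework of~\cite{RSR17} in parity-check form.

\begin{lemma}[Piggybacking]\label{lem:piggy}
Let $\alpha_0,\ldots,\alpha_{\kappa+\rho-1}\in\F_q$ be distinct, and fix an order
of the stripes. Let the nodes $v\in[\kappa]$ hold the data. For $e\in[\ell]$ and
$j\in[\rho]$, define the \emph{check sum}
\[
 S_{e,j}=\sum_{v\in[\kappa]}\alpha_v^j\,c_{v,e}+\pi_{e,j},
\]
where the \emph{piggyback} $\pi_{e,j}$ is any linear form in the data of the
stripes that precede $e$. Then the equations
\[
 \sum_{v=\kappa}^{\kappa+\rho-1}\alpha_v^j\,c_{v,e}=-S_{e,j}
 \qquad(e\in[\ell],\ j\in[\rho])
\]
define a systematic linear $[\kappa+\rho,\kappa,\ell]$ MDS array code. In each
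stripe, the $\rho$ parity subsymbols and the $\rho$ check sums determine each
other linearly.
\end{lemma}

\begin{proof}
A square Vandermonde matrix with distinct points is invertible. This gives the
last assertion, and shows that the code has dimension $\kappa\ell$. Suppose that
a nonzero codeword vanishes on $\kappa$ nodes, and let $e$ be its first nonzero
stripe. The piggybacks $\pi_{e,j}$ vanish, so $\sum_v\alpha_v^jc_{v,e}=0$ for all
$j\in[\rho]$, where the sum runs over all nodes. At most $\rho$ of the $c_{v,e}$
are nonzero, so this again contradicts Vandermonde invertibility.
\end{proof}

For the field-size estimate we need one fact about primes.

\begin{lemma}[Linnik~\cite{Linnik}]\label{lem:linnik}
There are absolute constants $c$ and $L$ such that, for each integer $D\ge2$,
some prime $q\le cD^L$ satisfies $q\equiv1\pmod D$.
\end{lemma}

\section{A Family of Cut-Set Inequalities and the Lower Bound}\label{sec:bound}

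In this section we fix an arbitrary code as in Definition~\ref{def:code}.

\subsection{A Family of Cut-Set Inequalities}

\begin{lemma}\label{lem:cut}
Let $A$ be a set of $r$ initial nodes and $B$ a set of unchanged nodes. Suppose
that every group meeting $B$ is disjoint from $A$ and has at most $f$ nodes in
$B$. Then
\[
 \sum_{v\in A\cup B}\beta_v\ge|B|\,\ell .
\]
\end{lemma}

\begin{proof}
Fix the symbols of all initial nodes outside $A\cup B$. Exactly $K$ nodes lie
outside $A$, so each of the $q^{|B|\ell}$ assignments of symbols to $B$ extends
to a unique initial codeword with the fixed symbols.

Suppose that two of these codewords give the same transmissions on $A\cup B$.
Then they give the same transmissions everywhere, and hence the same new symbols.
For any group that meets $B$, the two final codewords agree in the $f$ new
symbols and in at least $k-f$ fixed symbols, so they are equal. The two initial
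codewords therefore agree on $B$, and so they coincide. Thus the transmissions on
$A\cup B$ take at least $q^{|B|\ell}$ values.
\end{proof}

\begin{lemma}\label{lem:average}
Let $0\le s\le\lambda$ and $a_s=\min\{sk,r\}$. Then
\begin{equation}\label{eq:family}
 \frac{a_s+(\lambda-s)f}{K}\,x+\frac{r-a_s}{r}\,y\ \ge\ (\lambda-s)f\ell .
\end{equation}
\end{lemma}

\begin{proof}
Make all of the following choices uniformly at random. Choose $s$ groups. Let $A$
consist of $a_s$ nodes from their union and $r-a_s$ retired nodes. Let $B$
consist of $f$ nodes from each of the other $\lambda-s$ groups. By symmetry, an
unchanged node lies in $A\cup B$ with probability $(a_s+(\lambda-s)f)/K$, and a
retired node does so with probability $(r-a_s)/r$. Take expectations in
Lemma~\ref{lem:cut}.
\end{proof}

\subsection{The Lower Bound for $r^F<k^F<r^I$}

As in~\cite{WH26}, write $r=mk+\delta$ with $1\le\delta\le k$, and set
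\[
 h=\lambda-m,\qquad \Delta=r(k-f)+Kf,\qquad T=r+(h-1)f,\qquad
 \Gamma=\frac{r(mk+hf)}{K\delta}.
\]

\begin{thm}\label{thm:lower}
Every stable MDS convertible code in the split regime with $r^F<k^F<r^I$, linear
or not, has read bandwidth $R\ge R^\star$, where
\[
 R^\star=\begin{cases}
 \lambda f\ell, & \text{if } K\le r \quad\text{\emph{(Case I)}},\\[2mm]
 \dfrac{K^2f}{\Delta}\,\ell, &
   \text{if } K>r,\ \Gamma\ge1 \quad\text{\emph{(Case II)}},\\[4mm]
 \left(\dfrac{K(h-1)f}{T}+\dfrac{rf(mk+h\delta)}{\delta T}\right)\ell, &
   \text{if } K>r,\ \Gamma<1 \quad\text{\emph{(Case III)}}.
 \end{cases}
\]
\end{thm}

Define $\beta$ and $\sigma$ by the following table, so that
$R^\star=K\beta+r\sigma$ in each case. They will be the amounts read from each
unchanged and each retired node. The table also lists $u=\ell-\beta$,
$w=\sigma-\beta$, and the identities that these values satisfy.
\begin{equation}\label{eq:table}
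\renewcommand{\arraystretch}{2.1}
\begin{array}{c|cccc|l}
 & \beta & \sigma & u & w & \text{identities}\\ \hline
\text{I} & 0 & \dfrac{\lambda f\ell}{r} & \ell & \dfrac{\lambda f\ell}{r}
 & \lambda fu=rw\\
\text{II} & \dfrac{f(K-r)\ell}{\Delta} & \dfrac{Kf\ell}{\Delta}
 & \dfrac{kr\ell}{\Delta} & \dfrac{fr\ell}{\Delta}
 & fu=kw,\ \ r\beta=(K-r)w\\
\text{III} & \dfrac{(h-1)f\ell}{T} & \dfrac{f(mk+h\delta)\ell}{\delta T}
 & \dfrac{r\ell}{T} & \dfrac{fr\ell}{\delta T}
 & fu=\delta w,\ \ r\beta=(h-1)\delta w
\end{array}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $s=0$, inequality~\eqref{eq:family} reads $\frac fk x+y\ge\lambda f\ell$.
Since $f<k$, this settles Case~I.

Now let $K>r$, so that $m+1\le\lambda$. For $s=0$, $m$ and $m+1$, the left side
of~\eqref{eq:family} is a positive multiple of
\[
 \tfrac fk\,x+y,\qquad \Gamma x+y,\qquad x,
\]
respectively. In Case~II we have $f/k<1\le\Gamma$, so $x+y$ is a convex
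combination of the first two expressions. In Case~III,
$x+y=(\Gamma x+y)+(1-\Gamma)x$ is a positive combination of the last two. It
remains to check that the two inequalities used are equalities at
$(x,y)=(K\beta,r\sigma)$, since then $x+y\ge K\beta+r\sigma$. At this point,
equality in~\eqref{eq:family} means
\[
 r\beta+(r-a_s)w=(\lambda-s)fu .
\]
We apply the identities in~\eqref{eq:table}. In Case~II, both sides equal
$(K-sk)w$ for $s=0$ and $s=m$. In Case~III, both sides equal $h\delta w$ for
$s=m$ and $(h-1)\delta w$ for $s=m+1$.
\end{proof}

\section{An Explicit Construction Attaining the Lower Bound}
\label{sec:construction}

\begin{thm}\label{thm:upper}
Let $r^F<k^F<r^I$, and let $\ell$ be such that $\beta$ and $\sigma$
in~\eqref{eq:table} are integers. Let $q\ge n^I$ be a prime power, and in
Case~III assume that $k^F\mid q-1$. Then there is a stable MDS convertible code
over $\F_q$, with systematic linear codes and a linear conversion procedure, that
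reads $\beta$ subsymbols from each unchanged node and $\sigma$ subsymbols from
each retired node. Its read bandwidth is $R^\star$.
\end{thm}

The three cases enter through an integer $d$ and a set of exponents $J$. Put
$d=k$ in Cases~I and~II and $d=\delta$ in Case~III, and let
\[
 J=\bigl\{\,j\in[\min\{r,K\}] : (j\bmod k)<d\,\bigr\}.
\]
Thus $|J|$ equals $K$, $r$ and $(m+1)\delta$ in the three cases. In Case~III we
have $\delta>f$, because $K\delta>r(mk+hf)\ge k\lambda f=Kf$. Together with the
identities in~\eqref{eq:table}, this gives
\begin{equation}\label{eq:counts}
 f\le d,\qquad dw\le fu,\qquad
 \lambda fu-|J|w=\begin{cases}(r-K)w&\text{in Case I},\\
 r\beta&\text{in Cases II and III}.\end{cases}
\end{equation}
In particular $w\le u$. Divide the $\ell$ stripes into three classes, according
to where they will be read:
\begin{center}
\begin{tabular}{l|c|l}
class & number of stripes & read from\\ \hline
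\emph{hidden} & $u-w$ & no node\\
\emph{anchor} & $w$ & the retired nodes only\\
\emph{open} & $\beta$ & all nodes
\end{tabular}
\end{center}

Let $c_{t,i,e}$ be the data subsymbol in stripe $e$ of node $i\in[k]$ in group
$t\in[\lambda]$. Give the $K$ data nodes distinct points $\alpha_{t,i}\in\F_q$,
and put $\gamma_i=\alpha_{0,i}$. In Cases~I and~II the points are arbitrary. In
Case~III, let the $\gamma_i$ be the $k$-th roots of unity and let
$\alpha_{t,i}=\zeta^t\gamma_i$, where $\zeta$ generates $\F_q^\times$. These
points are distinct since $\lambda\le(q-1)/k$. Define the local and global
moments
\[
 \mu_{t,e,j}=\sum_{i\in[k]}\gamma_i^j\,c_{t,i,e},\qquad
 M_{e,j}=\sum_{t\in[\lambda]}\sum_{i\in[k]}\alpha_{t,i}^j\,c_{t,i,e},
\]
which we regard as linear forms in the data. They satisfy
\begin{equation}\label{eq:span}
 M_{e,j}\in\operatorname{span}\{\mu_{t,e,j'}:t\in[\lambda],\ j'\in[d]\}
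 \qquad(j\in J).
\end{equation}
Indeed, if $d=k$, then these local moments span all forms in the data of stripe
$e$, by Vandermonde invertibility. In Case~III,
$M_{e,j}=\sum_t\zeta^{tj}\mu_{t,e,\,j\bmod k}$.

\subsection{Construction of the Final Code}

Apply Lemma~\ref{lem:piggy} to group $t$, with data points $\gamma_i$, any $f$
other points for the parities, and the stripe order anchor, hidden, open. Before
piggybacks are added, the check sums are the $\mu_{t,e,j}$ with $j\in[f]$. As
piggybacks we use the $(d-f)w$ moments
\[
 \mu_{t,e,j}\qquad(e\text{ an anchor stripe},\ f\le j<d),
\]
each added to a different check sum of the hidden stripes. There is room, since
$(d-f)w\le f(u-w)$ by~\eqref{eq:counts}. All other piggybacks are zero. We make
the same choices for every $t$, so all groups use the same MDS code.

Let $V$ be the span of the check sums of the anchor and hidden stripes of all
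$\lambda$ final codewords. Then $\dim V\le\lambda fu$, and no form in $V$ involves
an open stripe. Call a linear form \emph{hidden} if it involves only hidden
stripes. The piggybacks ensure that, for every group $t$, anchor stripe $e$ and
$j\in[d]$,
\begin{equation}\label{eq:local}
 V\text{ contains }\ \mu_{t,e,j}+(\text{a hidden form}).
\end{equation}

\subsection{Construction of the Initial Code}

By~\eqref{eq:span} and~\eqref{eq:local}, for each anchor stripe $e$ and each
$j\in J$ we can choose a form
\begin{equation}\label{eq:S}
 S_{e,j}=M_{e,j}+(\text{a hidden form})\in V .
\end{equation}
These $|J|w$ forms are linearly independent. Indeed, setting the hidden data to
zero leaves the $M_{e,j}$, which are independent because $J\subseteq[K]$ and the
$K$ points $\alpha_{t,i}$ are distinct. We can therefore choose
$\lambda fu-|J|w$ further forms in $V$, called \emph{supplements}, which together
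with the forms~\eqref{eq:S} span $V$.

Apply Lemma~\ref{lem:piggy} to all $K$ data nodes, with data points
$\alpha_{t,i}$, any $r$ other points for the parities, and the stripe order
hidden, anchor, open. Before piggybacks are added, the check sums are the
$M_{e,j}$ with $j\in[r]$. For an anchor stripe $e$ and $j\in J$, we use the check
sum~\eqref{eq:S}, whose piggyback is hidden and hence allowed. The supplements
are placed as follows.
\begin{itemize}
\item In Cases~II and~III there are $r\beta$ supplements by~\eqref{eq:counts}.
Use them as the piggybacks of the $r\beta$ check sums of the open stripes. This
is allowed because they involve only hidden and anchor stripes.
\item In Case~I there are $(r-K)w$ supplements and no open stripes. Here $J=[K]$,
so for each $e$ the $M_{e,j}$ with $j\in J$ are a basis of the forms in stripe
$e$. After subtracting combinations of the forms~\eqref{eq:S}, we may thus assume
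that every supplement is hidden. For each anchor stripe $e$ and $K\le j<r$, write
$M_{e,j}=\sum_{i\in[K]}b_{j,i}M_{e,i}$ and use the check sum
\[
 S_{e,j}=\sum_{i\in[K]}b_{j,i}S_{e,i}+(\text{a supplement}),
\]
taking each supplement exactly once. This is again $M_{e,j}$ plus a hidden form.
\end{itemize}
All other piggybacks are zero. By Lemma~\ref{lem:piggy}, the initial code is MDS.

\subsection{Conversion and Field Size}

Read the open stripes from the data nodes, and the anchor and open stripes from
the parity nodes. This takes $\beta$ subsymbols from each unchanged node and
$w+\beta=\sigma$ from each retired node.

By Lemma~\ref{lem:piggy}, the parity subsymbols give all initial check sums of
the anchor and open stripes, including the forms~\eqref{eq:S}. They also give
every supplement: subtract $\sum_ib_{j,i}S_{e,i}$ in Case~I, and otherwise
subtract $M_{e,j}$, which is known because the data of an open stripe has been
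read. Hence we know every form in $V$. The remaining final check sums belong to
open stripes and have no piggybacks, so they are computed from the data that was
read. Lemma~\ref{lem:piggy} now gives all new symbols. Every step is linear and
the data nodes stay in place, which proves Theorem~\ref{thm:upper}.\qed

\medskip
The construction is explicit, since the forms~\eqref{eq:S} and the supplements
are found by Gaussian elimination. The integrality condition holds for $\ell=r$,
$\ell=\Delta$ and $\ell=\delta T$ in Cases~I, II and~III, respectively, and each
of these is at most $kn^I$. In Cases~I and~II we may take $q$ to be a power of
two below $2n^I$. In Case~III, apply Lemma~\ref{lem:linnik} with
$D=k\lceil n^I/k\rceil<2n^I$. It gives a prime $q>n^I$ with $k\mid q-1$ and
$q\le c(2n^I)^L$.

\begin{remark}
The conditions on $q$ and $\ell$ in each construction of~\cite{WH26} imply those
of Theorem~\ref{thm:upper}. For example, $(\lambda,k,f,r)=(5,4,1,7)$ falls in
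Case~III. With $\ell=30$ we have $\beta=9$, $\sigma=16$, $u=21$, $w=7$ and
$J=\{0,1,2,4,5,6\}$. The space $V$ is spanned by $42$ forms~\eqref{eq:S} and $63$
supplements, and $R=292$. Theorem~\ref{thm:upper} applies with $q=29$, whereas
the sufficient condition given in~\cite{WH26} asks for $q>378$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

For $r^F<k^F<r^I$ and any subpacketization that makes $\beta$ and $\sigma$
integers, Theorems~\ref{thm:lower} and~\ref{thm:upper} show that the minimum
total bandwidth of a stable split conversion of MDS array codes is
$R^\star+\lambda r^F\ell$, over every field allowed by Theorem~\ref{thm:upper}.
This recovers the result of Wang and Hu from one counting lemma and one
piggybacking construction. It also shows that, for these parameters, neither
nonlinear codes nor computation at the nodes can lower the cost.

Wang and Hu asked for fields of size linear in the code length.
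Theorem~\ref{thm:upper} provides them in Cases~I and~II. In Case~III, we do not
know how to remove the condition $k^F\mid q-1$ without enlarging $\ell$. Their
question about the exact optimum when the optimal reads are not integers also
remains open.

\end{document}
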